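# Three Follower Types Make Stackelberg Equilibrium with Memory Uncomputable on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study commitment to history-dependent randomized strategies in turn-based games on finite directed graphs, with utilities at the leaves and no chance nodes. Against a known follower, a strong Stackelberg equilibrium of such a game can be computed in polynomial time. We consider a follower who has one of $k$ private types, plays an exact best response, and breaks ties for the leader. For every $k\ge3$, it is undecidable whether the leader's value is $1$ or at most $2/k$, even with nonnegative utilities. On acyclic graphs this problem is PSPACE-hard. Approximating the value is even $\Sigma^1_1$-hard with three types and negative follower utilities, or with four types and nonnegative utilities. All these bounds come from the problem of finding a threat that deters several types at once. For nonnegative utilities, we show that this problem is decidable for two types and undecidable for three.

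## 1 Introduction

In a Stackelberg game, a *leader* announces a strategy and a *follower* optimizes against it. In security applications the leader is a defender, who seldom knows what the attacker wants. The standard model gives the follower one of several private *types*, each with its own utilities [10,18]. In one-shot games a fixed number of types is harmless, since one can solve a linear program for each tuple of responses.

We ask what private types do in sequential games on graphs. Aradhye, Bošanský and Hlaváček [2] study a known follower and let strategies depend on the history. For games without chance nodes they give polynomial time algorithms, first on directed acyclic graphs (DAGs) and then on general directed graphs. On DAGs a linear number of memory states suffices.

Their leader answers a deviation with a memoryless punishing strategy, so the threat available at a node is a single number. With private types, the leader does not know whom he is punishing. One threat must work against several types, and the available threats form a set of vectors. Any algorithm for optimal commitment must, at least implicitly, decide membership in this set.

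### 1.1 Our contributions

We show that three types make this impossible. The following results hold for equally likely types and games without chance nodes. The leader's utilities lie in $[0,1]$, and $\mathrm{val}$ denotes his optimal value.

| Graph | Types | Follower utilities | Cases to distinguish | Result |
|---|---|---|---|---|
| DAG | any $k\ge3$ | nonnegative | $\mathrm{val}=1$, $\mathrm{val}\le2/k$ | PSPACE-hard (Theorem 1) |
| directed | any $k\ge3$ | nonnegative | $\mathrm{val}=1$, $\mathrm{val}\le2/k$ | $\Pi^0_1$-hard (Theorem 2) |
| directed | any $k\ge3$ | negative | $\mathrm{val}=1$, $\mathrm{val}\le2/k$ | $\Sigma^1_1$-hard (Theorem 2) |
| directed | $4$ | nonnegative | $\mathrm{val}=7/8$, $\mathrm{val}\le3/4$ | $\Sigma^1_1$-hard (Theorem 3) |

A $\Sigma^1_1$-hard problem remains undecidable with an oracle for any level of the arithmetical hierarchy. The gap $2/k$ is close to the largest possible. For nonnegative utilities, solving the game for each type separately with [2] already approximates the value within a factor $k$.

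The strategies themselves can be uncomputable. There is a single game with three types in which the leader can obtain $1$, but no finite-memory or computable commitment obtains more than $2/3$ (Corollary 1).

For threats, the number three is sharp. With two types and nonnegative utilities, the threat sets are polygons with at most exponentially many vertices, and membership is decidable. This holds even with chance nodes (Theorem 4).

The main idea is to store a number in the vector of utilities that the leader has promised to the three types. We keep this vector on a conic. The follower may leave the main line of play at many points, and these options force the leader to randomize with uniquely determined probabilities. Each lottery moves the promise by a central projection, and suitable compositions of projections multiply the stored number by constants.

### 1.2 Related Work

Conitzer and Sandholm [10] show that Bayesian commitment is NP-hard when the number of types is part of the input. Commitment in extensive-form and stochastic games is studied by Letchford and Conitzer [15], Letchford et al. [16], Bošanský et al. [4], and Zhang, Cheng and Conitzer [21]. Gan et al. [12] give a finite-horizon approximation scheme when the players can communicate and private information is revealed after each step. Our types are never revealed.

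The closest work concerns stochastic games with several objectives, whose achievable sets are our threat sets up to sign. Chen et al. [8] use the set-valued recursion of Lemma 2. They prove PSPACE-hardness with many objectives, and undecidability for *deterministic* strategies in games with chance. Our lower bounds allow randomized strategies, use three objectives, and need no chance. Brenguier and Forejt [6] prove that with two objectives the achievable sets of *stopping* games are polygons with decidable membership. Theorem 4 needs no stopping assumption and gives an explicit bound. Ashok et al. [3] approximate achievable sets for reachability objectives.

Ummels and Wojtczak [20] prove undecidability for Nash equilibria with many players, also without chance nodes. Brázdil et al. [5] prove high undecidability for games with branching-time objectives. Representing counter values by extreme points, so that averaging cannot alter them, is an idea also used by Chodil and Kučera [9]. The encoding of counters by prime powers is classical [17].

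Section 2 defines the model and Section 3 builds the gadgets. Sections 4 and 5 treat DAGs and general directed graphs. Section 6 treats two types, and Section 7 concludes.

## 2 Sequential games with types

**Definition 1.** A *game with $k$ types* consists of:

- a finite directed graph with a root, in which each non-leaf node belongs to the leader or to the follower;
- for each leaf $z$, a rational utility $u_0(z)$ of the leader and a rational vector $u(z)\in\mathbb R^k$ of utilities of the types;
- a prior distribution on the types.

An infinite play gives $0$ to everybody, as in [2]. In Lemmas 1 and 2 and in Section 6 we also allow chance nodes with rational probabilities.

**Strategies.** A history is a finite path from the starting node. A strategy of a player assigns a distribution on children to each history ending at one of that player's nodes. The follower knows her type. The leader sees only the history.

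**Strong Stackelberg equilibrium.** Consider profiles $(\sigma,\tau_1,\dots,\tau_k)$ in which $\tau_\theta$ is a best response of type $\theta$ to the leader's strategy $\sigma$. The *value* $\mathrm{val}$ is the supremum of the leader's expected utility over these profiles. A profile attaining it is a *strong Stackelberg equilibrium* (SSE).

**Threats.** Fix $\sigma$. The *response vector* $x_\sigma(h)\in\mathbb R^k$ lists, for each type, the supremum of her expected utility from the history $h$ on. We usually write $x(h)$. Vectors are compared, and maxima are taken, coordinatewise. Since the follower can choose her continuations after different moves independently,

$$
x(h)=\begin{cases}
u(z)&\text{if $h$ ends at the leaf $z$},\\
\sum_w\sigma(h,w)\,x(hw)&\text{if $h$ ends at a leader node},\\
\max_w x(hw)&\text{if $h$ ends at a follower node}.
\end{cases}\tag{1}
$$

A chance node behaves like a leader node with fixed probabilities.

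**Definition 2.** The *threat set* of a node $v$ is
$$K_v=\{p\in\mathbb R^k: x_\sigma(v)\le p\text{ for some strategy $\sigma$ in the game starting at }v\}.$$
The *deterrence problem* asks whether a given rational vector $p$ lies in $K_v$.

**Example 1.** Let the leader choose between two leaves with follower utilities $(0,2)$ and $(2,0)$. He can hold either type to $0$. An even mixture deters both types when their outside options are $(1,1)$. No strategy deters both when the outside options are $(1/2,1/2)$.

### 2.1 Preliminary results

A *system of promises* for $\sigma$ assigns a vector $p(h)$ to every history consistent with $\sigma$, subject to three rules:

- at a leader or chance node, $p(h)$ is the expectation of the next promise;
- a move of the follower leaves the promise unchanged;
- at a leaf $z$, $p(h)\ge u(z)$.

**Lemma 1.** *A system of promises starting at $v$ proves $x_\sigma(v)\le p(v)$ in each of the following cases:*

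*(a) all promises are nonnegative;*

*(b) the promises are bounded, and the play ends almost surely against every follower strategy.*

*Proof.* Against any follower strategy, the promises form a martingale, stopped at the leaves. In case (a), $p(v)$ is therefore at least the expected utility from leaves reached within $n$ moves. In case (b), the same holds up to a term that vanishes as $n\to\infty$. Let $n\to\infty$. ∎

**Lemma 2.** *If the follower's utilities are nonnegative, then each $K_v$ is the sum of $\mathbb R^k_+$ and a nonempty compact convex subset of $\mathbb R^k_+$. Moreover, the deterrence problem for such games is in $\Pi^0_1$.*

*Proof.* Define $x^n_\sigma$ and $K^n_v$ by counting only leaves reached within $n$ moves. At a leaf, $K^n_v=u(v)+\mathbb R^k_+$. At other nodes, $K^0_v=\mathbb R^k_+$.

By (1), $K^{n+1}_v$ is obtained from the children's sets $K^n_w$ by taking the convex hull of their union at a leader node, their intersection at a follower node, and their weighted Minkowski sum at a chance node. So these sets are computable rational polyhedra.

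By monotone convergence, $x_\sigma=\sup_nx^n_\sigma$. The leader's strategies form a compact space in the product topology, and $x^n_\sigma(v)$ is continuous in $\sigma$. Hence $K_v=\bigcap_nK^n_v$. Both claims follow, because response vectors are bounded. ∎

The next lemma turns deterrence into a gap in the value.

**Lemma 3.** *Take a game with three types, a node $v$, and a rational vector $p$. Suppose that the follower's leaf utilities and the coordinates of $p$ are all positive, or all negative. For each fixed $k\ge3$, one can construct in polynomial time a game with $k$ equally likely types such that:*

*(a) if $p\notin K_v$, then $\mathrm{val}\le2/k$;*

*(b) if $p\in K_v$, then $\mathrm{val}=1$ and an SSE exists. In the negative case we require here that $p\in K_v$ is witnessed by a strategy under which the play ends almost surely against every follower strategy.*

*The construction preserves acyclicity and the sign of the follower's utilities.*

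*Proof.* Rescale the utilities of each type so that $p=(e,e,e)$ with $e=\pm1$. For each triple among the $k$ types, make a copy of the game in which these three types receive the original three coordinates. The other types receive $e$ at every leaf of this copy, and the leader receives $0$.

At a new root, the follower either enters one of the copies at $v$ or stays out. Staying out gives $e$ to every type and $1$ to the leader.

Suppose that three types stay out with positive probability in their best responses. Then the leader's strategy in their copy witnesses $p\in K_v$, which proves (a). For (b), the leader plays the witness in every copy. Staying out is then a best response for all types. ∎

## 3 Promises as Memory

This section concerns three types. Fix an integer $\Lambda\ge2$ and put $s_0=1/(10\Lambda)$.

### 3.1 Coordinates

We describe utility vectors by homogeneous coordinates $(X,Y,Z,T)\in\mathbb R^4$. The *mass* of a vector is
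$$m=5X+50Y+7Z-T.$$
For $m(P)>0$, write $[P]=P/m(P)$. The vectors
$$D_1=(60,-10,30,10),\quad D_2=(61,-10,30,15),\quad D_3=(59,-10,31,12)$$
form a basis of $\{m=0\}$. Choose a rational $\Omega$ of mass $1$, and identify $u\in\mathbb R^3$ with the point $\Omega+\sum_\theta u_\theta D_\theta$ of the hyperplane $\{m=1\}$. This identification is affine, so it preserves expectations. Inequalities between points always refer to their utility coordinates.

We specify leaves as points of this hyperplane. Moving $\Omega$ along $D_1+D_2+D_3$ adds a common constant to all the follower's leaf utilities. Thus every game below has a *positive version*, with all these utilities at least $1$, and a *negative version*, with all of them at most $-1$. The results of this section hold for both.

A linear form $\ell$ is *increasing* if it is positive on $D_1,D_2,D_3$. In that case $x\le x'$ implies $\ell(x)\le\ell(x')$, with equality only if $x=x'$. For $r,s>0$, put
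$$q(s)=(1,s,s^2,0),\qquad L_r=r^2X-2rY+Z.$$
The forms $T$ and $L_r$ are increasing, and $L_r(q(s))=(r-s)^2$. The promise $[q(s)]$ will store the number $s$.

A point $x$ is *admissible* if $T(x)\ge0$ and $L_r(x)\ge0$ for all $r>0$. Admissible points form a convex, upward closed set.

A node is *sound* if $x_\sigma(h)$ is admissible for every $\sigma$ and every $h$ ending at that node. By (1), a leader node is sound if all its children are sound. A follower node is sound if one of its children is sound.

**Lemma 4.** *If $[q(s)]$ is at least a convex combination of admissible points, then every point with positive weight equals $[q(s)]$.*

*Proof.* Let $x$ be the combination. We have $0\le L_s(x)\le L_s([q(s)])=0$, so $x=[q(s)]$. Each point $x'=(X,Y,Z,T)$ with positive weight therefore has $T=0$ and $L_s(x')=0$.

The polynomial $r\mapsto L_r(x')$ is nonnegative on $(0,\infty)$ and vanishes at $s$. Hence it equals $X(r-s)^2$, and so $x'=Xq(s)$. Since $x'$ has mass $1$, it equals $[q(s)]$. ∎

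Finally, let
$$A_0=(1,0,0,0),\qquad A_1=(1,s_0/2,0,0),\qquad A_2=q(s_0).$$
For $0<\xi\le1$,
$$q(\xi s_0)=(1-\xi)^2A_0+2\xi(1-\xi)A_1+\xi^2A_2.\tag{2}$$

### 3.2 Multiplying the stored number

A *chain* multiplies $s$ by a factor $\gamma$. It is specified by vectors $P_1,\dots,P_n$ and linear forms $g_1,\dots,g_n$. There are two kinds of chains. Their tables also give numbers $\alpha_j$, which depend on an input $q_0=(a,b,c,0)$, and numbers $\nu_j$, which depend on $s$.

**Expansion** by an integer $\gamma=\lambda\in[2,\Lambda]$:

| $j$ | $P_j$ | $g_j$ | $\alpha_j$ | $\nu_j$ |
|---|---|---|---|---|
| 1 | $(0,0,0,-1)$ | $-X+2Z+T$ | $a-2c$ | $\lambda(\frac12-s^2)$ |
| 2 | $(2,0,-1,2)$ | $\lambda X-2Z-(\lambda+2)T$ | $a-(\lambda+1)c$ | $\frac12-\lambda s^2$ |
| 3 | $(-1-\frac1\lambda,0,1,-1)$ | $T$ | $a-2\lambda c$ | $1-\lambda(\lambda+1)s^2$ |

**Contraction** by a rational $\gamma=\kappa\in(0,3/5]$, where $Q=(32,-3,-1,1)$:

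| $j$ | $P_j$ | $g_j$ | $\alpha_j$ | $\nu_j$ |
|---|---|---|---|---|
| 1 | $(0,0,\frac{5(1-\kappa^2)}{\kappa^2},0)-Q$ | $4T-Z$ | $\kappa^2c/5$ | $1-\kappa^2$ |
| 2 | $Q$ | $T$ | $\kappa^2c/5$ | $2\kappa(1-\kappa)s$ |
| 3 | $(0,\frac{1-\kappa}\kappa,0,0)-Q$ | $Y+2T$ | $\kappa b$ | $2\kappa(1-\kappa)s$ |
| 4 | $Q$ | $T$ | $\kappa b$ | $1-6\kappa s-32\kappa^2s^2$ |

Define vectors going forward and forms going backward:
$$q_j=q_{j-1}-\alpha_jP_j,\qquad\qquad \ell_n=L_{\gamma s},\quad \ell_{j-1}=\ell_j+\nu_jg_j.$$
Each $q_j$ is a linear function $q_j(q_0)$ of the input.

**Lemma 5.** *Let $0<s\le s_0$. Both kinds of chains have the following properties.*

*(a) $m(P_j)>0$, $g_j(P_j)\ne0$, and $g_j$ is increasing.*

*(b) $g_j(q_j)=0$. If the input is $q(s)$ or one of the $A_i$, then $\alpha_j\ge0$ and $m(q_j)>0$.*

*(c) For the input $q(s)$, we have $q_n=q(\lambda s)/\lambda$ in an expansion and $q_n=q(\kappa s)$ in a contraction.*

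*(d) $\nu_j>0$ and $\ell_{j-1}(P_j)=0$. Every $\ell_j$ is increasing and vanishes at $q_j(q(s))$. In an expansion, $\ell_0=\lambda L_s$.*

*Proof.* (a) In an expansion, the masses are $1,\ 1,\ 3-5/\lambda$, and the values $g_j(P_j)$ are $-1,-2,-1$. In a contraction, the masses are
$$35(1-\kappa^2)/\kappa^2-2,\quad 2,\quad 50(1-\kappa)/\kappa-2,\quad 2,$$
and the values $g_j(P_j)$ are $-5/\kappa^2,\ 1,\ 1/\kappa,\ 1$. In order of appearance, the four forms other than $T$ take these values on $(D_1,D_2,D_3)$:
$$(10,14,15),\quad(50\lambda-80,\ 46\lambda-90,\ 47\lambda-86),\quad(10,30,17),\quad(10,20,14).$$

(b), (c) In an expansion,
$$q_1=(a,b,c,a-2c),\qquad q_2=(2(\lambda+1)c-a,\ b,\ a-\lambda c,\ 2\lambda c-a),\qquad q_3=(a/\lambda,b,\lambda c,0).$$
In a contraction,
$$q_1=(a+32\alpha_1,\ b-3\alpha_1,\ 4\alpha_1,\ \alpha_1),\qquad q_2=(a,b,\kappa^2c,0),$$
$$q_3=(a+32\alpha_3,\ -2\alpha_3,\ \kappa^2c-\alpha_3,\ \alpha_3),\qquad q_4=(a,\kappa b,\kappa^2c,0).$$
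These formulas give $g_j(q_j)=0$ and (c). The inputs in (b) have $a=1$, $b\ge0$ and $0\le c\le s_0^2$. So $\alpha_j\ge0$ and $m(q_j)\ge m(q_n)>0$.

(d) The bound $s\le1/(10\Lambda)$ gives $\nu_j>0$, so all $\ell_j$ are increasing. In an expansion, the coefficient vectors are
$$\ell_2=(\lambda^2s^2,\ -2\lambda s,\ 1,\ 1-\lambda(\lambda+1)s^2),\qquad \ell_1=(\lambda/2,\ -2\lambda s,\ 2\lambda s^2,\ \lambda s^2-\lambda/2),$$
and $\ell_0=(\lambda s^2,-2\lambda s,\lambda,0)$. They vanish on $P_3,P_2,P_1$ respectively.

In a contraction, $\ell_4(Q)=-\nu_4$, so $\ell_3(Q)=0$. Then $\ell_3(P_3)=-2(1-\kappa)s$, so $\ell_2(P_3)=0$. Next, $g_3(Q)=-1$ gives $\ell_2(Q)=-\nu_3$, so $\ell_1(Q)=0$. Finally, $\ell_1(P_1)=5(1-\kappa^2)/\kappa^2$, so $\ell_0(P_1)=0$.

In both cases $\ell_{j-1}(q_{j-1})=\ell_{j-1}(q_j)=\ell_j(q_j)$. For the input $q(s)$, we have $\ell_n(q_n)=0$ by (c). ∎

**The graph of a chain.** A chain is a path
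$$w_0\to v_1\to w_1\to\dots\to v_n\to w_n\to\text{exit},$$
where the exit is a node supplied by the surrounding construction.

- At $v_j$, the leader either continues or stops at the leaf $[P_j]$.
- At $w_j$, the follower either continues or moves to a *guard* $G_j$.
- The guard $G_j$ is a leader node with the three leaves $[q_j(A_0)]$, $[q_j(A_1)]$, $[q_j(A_2)]$.

**Honest play.** Suppose that the promise at $w_0$ is $[q(s)]$ with $s\le s_0$, and take $q_0=q(s)$. At $v_j$ the leader stops with probability $\alpha_jm(P_j)/m(q_{j-1})$, and otherwise promises $[q_j]$. At $G_j$ he plays a lottery with mean $[q_j]$, which exists by (2) and linearity.

This obeys the rules for promises, and the promise at the exit is $[q(\gamma s)]$. If the follower always continues, the exit is reached with probability
$$\frac{m(q_n)}{m(q_0)}=\begin{cases}1/\lambda&\text{in an expansion},\\ m(q(\kappa s))/m(q(s))&\text{in a contraction}.\end{cases}\tag{3}$$

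The key lemma says that there is no other way to keep the promise.

**Lemma 6.** *Fix $\sigma$ and $0<s\le s_0$. Let $h$ end at $w_0$, and let $h'$ be its extension to the exit. Assume $L_{\gamma s}(x(h'))\ge0$.*

*(a) We have $\ell_0(x(h))\ge0$.*

*(b) If also $x(h)\le[q(s)]$, then along the chain $\sigma$ stops with the honest probabilities, and the response vectors equal the honest promises. In particular, $x(h')=[q(\gamma s)]$.*

*Proof.* Along the path from $h$ to $h'$, let $x_j$ be the response vector at $w_j$, and $y_j$ the response vector at the next node. Let $\pi_j$ be the stopping probability at $v_j$. By (1),
$$x_j\ge y_j,\qquad y_{j-1}=\pi_j[P_j]+(1-\pi_j)x_j.$$
For $j\ge1$, the form $g_j$ is increasing and vanishes on the leaves of $G_j$. Hence $g_j(x_j)\ge0$, and
$$\ell_{j-1}(y_{j-1})=(1-\pi_j)\big(\ell_j(x_j)+\nu_jg_j(x_j)\big)\ge(1-\pi_j)\,\ell_j(y_j).\tag{4}$$
Backward induction gives $\ell_j(y_j)\ge0$ for all $j$. Since $x_0\ge y_0$, this proves (a).

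For (b), take $q_0=q(s)$. From $y_0\le x_0\le[q_0]$ and $\ell_0(y_0)\ge0=\ell_0([q_0])$, we get $y_0=x_0=[q_0]$.

Suppose inductively that $y_{j-1}=[q_{j-1}]$. Then $\pi_j<1$. Otherwise $q_j$ would be a nonzero multiple of $P_j$, which is impossible because $g_j(q_j)=0\ne g_j(P_j)$.

The left side of (4) is zero. Therefore $g_j(x_j)=0$ and $\ell_j(x_j)=\ell_j(y_j)$. The second equality gives $x_j=y_j$. The first gives $g_j(y_{j-1})=\pi_jg_j([P_j])$, which determines $\pi_j$. The honest probability satisfies the same equation. Hence $\pi_j$ is honest and $x_j=y_j=[q_j]$. ∎

### 3.3 Testing the stored number

Lemma 6 needs a lower bound at the exit. We obtain it from expansions alone.

Take a finite directed multigraph whose edges are labelled by integers in $[2,\Lambda]$. Some vertices are *accepting*, and every other vertex has an outgoing edge. For each vertex $i$, create a leader node $t_i$, called a *test*, with these children:

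- for each edge from $i$ to $i'$ labelled $\lambda$, the first node of an expansion by $\lambda$ with exit $t_{i'}$;
- if $i$ is accepting, the leaf $[q(s_0)]$.

Let $N(t_i)$ be the set of products of labels along paths from $i$ to accepting vertices. The empty product is $1$.

**Lemma 7.** *Let $t$ be a test and $s>0$.*

*(a) The node $t$ and all its children are sound.*

*(b) If $[q(s)]\in K_t$, then $s_0/s\in N(t)$.*

*(c) If $s_0/s\in N(t)$, then some strategy has a system of promises starting with $[q(s)]$ at $t$, and ends the play within a bounded number of moves.*

*Proof.* (a) The leaf $[q(s_0)]$ is admissible. Consider the response vector at the first node of an expansion. The guard $G_0$ gives $T\ge0$. It also gives $L_r>0$ for $r>s_0$, since $L_r$ takes the values $r^2$, $r(r-s_0)$ and $(r-s_0)^2$ on $A_0,A_1,A_2$.

We prove $L_r\ge0$ at all tests and their children by induction on the least $d\ge0$ with $2^dr>s_0$. We have just treated $d=0$. For $d>0$, the induction hypothesis gives $L_{\lambda r}\ge0$ at the exit of each expansion. Apply Lemma 6(a) with $s=r$, where $\ell_0=\lambda L_r$. This gives $L_r\ge0$ at the first node of the expansion, and hence at each test.

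(b) By (a) and Lemma 4, some child of $t$ has response vector $[q(s)]$. If it is the leaf, then $s=s_0$ and $1\in N(t)$. Otherwise it starts an expansion. The strict inequality above forces $s\le s_0$, so Lemma 6(b) gives the vector $[q(\lambda s)]$ at the next test. The stored number at least doubles each time. Repeating the argument therefore leads to a leaf after finitely many expansions.

(c) The leader follows a path with product $s_0/s$ and plays each expansion honestly. ∎

A *checked chain* with test $t$ is a follower node whose two children are $t$ and the first node of a chain. This node is sound, because $t$ is.

**Lemma 8.** *Consider a checked chain with test $t$, factor $\gamma$ and a sound exit. Suppose that its response vector at some history is at most $[q(s)]$. Then it equals $[q(s)]$, we have $s_0/s\in N(t)$, and the conclusions of Lemma 6(b) hold.*

*Proof.* Equality follows from Lemma 4. Both children have response vectors at most $[q(s)]$. Lemma 7(b) gives $s_0/s\in N(t)$, and in particular $s\le s_0$. Now apply Lemma 6(b). ∎

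## 4 Games without Chance Nodes on a DAG

**Theorem 1.** *Fix $k\ge3$. For games on DAGs with $k$ equally likely types, nonnegative utilities and no chance nodes, it is PSPACE-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le2/k$.*

*Proof.* Take a quantified Boolean formula in prenex conjunctive normal form, with $n$ variables and no empty clause. Assign the first $2n$ primes to the literals, and let $\Lambda$ be the largest of them. The *code* of a partial assignment is the product of the primes of its true literals.

For the $i$-th variable, create a node $e_i$. It belongs to the leader if the variable is existential, and to the follower otherwise. For each of the two literals, with prime $\lambda$, it has as a child a checked contraction by $1/\lambda$ with exit $e_{i+1}$. The test of this chain accepts the codes of all assignments to the first $i-1$ variables.

The node $e_{n+1}$ belongs to the follower. For each clause, it has as a child a test accepting the codes of the full assignments that satisfy that clause.

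Each test comes from an acyclic multigraph with $O(n)$ vertices. This multigraph reads one literal per variable and, for a clause, remembers whether the clause has been satisfied. Dead ends are removed. So the game is a DAG, constructible in polynomial time, and every $e_i$ is sound. We use its positive version.

We claim that $[q(s_0)]\in K_{e_1}$ exactly when the formula is true.

If the formula is true, the leader follows a winning strategy of the existential player and plays all chains honestly. After a partial assignment with code $C$, he promises $[q(s_0/C)]$. Lemma 7(c) lets him answer every test, and Lemma 1(a) applies.

Conversely, suppose that the response vector at $e_i$ is at most $[q(s_0/C)]$, where $C$ is the current code. The same bound holds at both children if $e_i$ belongs to the follower. By Lemma 4, it holds at some child if $e_i$ belongs to the leader. Lemma 8 carries the bound to $e_{i+1}$, with the updated code. At $e_{n+1}$, Lemma 7(b) shows that all clauses are satisfied. So the existential player wins.

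Lemma 3 completes the proof. ∎

## 5 Games without Chance Nodes on Directed Graphs

**Theorem 2.** *Fix $k\ge3$, and consider games without chance nodes and with $k$ equally likely types. Distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le2/k$ is*

*(a) $\Pi^0_1$-hard when all utilities are nonnegative;*

*(b) $\Sigma^1_1$-hard when the follower's leaf utilities are negative.*

*The deterrence problem with three types is $\Pi^0_1$-complete in case (a) and $\Sigma^1_1$-hard in case (b).*

**Theorem 3.** *For games with four equally likely types, nonnegative utilities and no chance nodes, it is $\Sigma^1_1$-hard to distinguish $\mathrm{val}=7/8$ from $\mathrm{val}\le3/4$. Deciding whether the value of such a game exceeds a given rational is $\Sigma^1_1$-complete.*

**Counter machines.** A nondeterministic two-counter machine has finitely many states and transitions. A transition does one of four things:

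- it increments a counter;
- it decrements a counter, which must be positive;
- it requires a counter to be zero;
- it is a *tick*, which leaves the counters unchanged.

Runs start in the initial state with both counters zero. We may assume that every state has an outgoing transition, by adding decrementing loops to the halting states.

Existence of an infinite run is $\Pi^0_1$-hard [17]. Existence of a run that visits a given state infinitely often is $\Sigma^1_1$-hard [1,13]. Inserting a tick at that state shows that the existence of a *recurrent* run, one with infinitely many ticks, is $\Sigma^1_1$-hard.

**The game.** Put $\Lambda=5$, so $s_0=1/50$. For $B\subseteq\{2,3,5\}$, let $t_B$ be the test given by one accepting vertex with a loop for each element of $B$. Thus $N(t_B)$ consists of the positive integers whose prime factors all lie in $B$.

Each state of the machine is a leader node. We write $v$ for the initial state. Each transition other than a tick is a checked contraction from its source state to its target state:

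| Transition | Test | Factor |
|---|---|---|
| increment counter 1 | $t_{\{2,3,5\}}$ | $1/10$ |
| increment counter 2 | $t_{\{2,3,5\}}$ | $1/15$ |
| decrement counter 1 | $t_{\{2,3,5\}}$ | $2/5$ |
| decrement counter 2 | $t_{\{2,3,5\}}$ | $3/5$ |
| counter 1 is zero | $t_{\{3,5\}}$ | $1/5$ |
| counter 2 is zero | $t_{\{2,5\}}$ | $1/5$ |

A tick is a checked contraction by $1/5$ followed by a checked expansion by $5$, both with test $t_{\{2,3,5\}}$. All state nodes are sound, because their children are checked chains.

After $d$ transitions other than ticks, counter values $(n_1,n_2)$ are represented by
$$s=s_0\,2^{-n_1}3^{-n_2}5^{-d}.\tag{5}$$

Given an infinite run, the leader can follow it and play every chain honestly. Lemma 7(c) lets him answer every test. We call this the *honest strategy* of the run. It has a system of promises starting with $[q(s_0)]$, and every promise is a convex combination of leaves.

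The *patient* strategy of the follower never moves to a guard or a test. For a strategy $\sigma$, let $R$ be the set of histories from $v$ that end at state nodes and have positive probability against the patient strategy.

**Proposition 1.** *Suppose $x_\sigma(v)\le[q(s_0)]$, in either version of the game.*

*(a) Each $h\in R$ describes a legal finite run, satisfies $x(h)=[q(s)]$ with $s$ as in (5), and has a proper extension in $R$.*

*(b) Against the patient strategy, the response vectors along the play form a martingale, and each is a convex combination of leaves.*

*(c) Let $h\in R$, and suppose that no extension of $h$ in $R$ contains a further tick. Then from $h$, against the patient strategy, the play is infinite with probability at least $5/7$.*

*Proof.* We use induction on the number of transitions. Lemma 4 gives $x(v)=[q(s_0)]$.

Let $h\in R$ describe a legal run and satisfy $x(h)=[q(s)]$. By Lemma 4, every transition chosen with positive probability also has response vector $[q(s)]$. Apply Lemma 8 to it, twice for a tick. The tests accept $s_0/s$, so any zero requirement is met. By (3), the target state is reached with positive probability. Its response vector is $[q(s')]$, where $s'$ is $s$ multiplied by the factors of the transition.

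Apply Lemmas 4 and 8 once more at the target state. They show that $s_0/s'$ is an integer, so no counter has become negative. This proves (a).

Lemma 8 also shows that the response vectors along these transitions are the honest promises. This proves (b).

For (c), put $\mu(s)=m(q(s))=5+50s+7s^2$, which lies in $[5,7]$. We claim that from $h$, any given number of further transitions is completed with probability at least $5/\mu(s)$. This is clear for zero transitions. Every possible next transition is a contraction by some $\kappa$. By (3) and induction, the probability conditional on choosing it is at least
$$\frac{\mu(\kappa s)}{\mu(s)}\cdot\frac5{\mu(\kappa s)}=\frac5{\mu(s)}\ge\frac57.\qquad\text{∎}$$

*Proof of Theorem 2.* (a) Use the positive version. If the machine has an infinite run, its honest strategy and Lemma 1(a) give $[q(s_0)]\in K_v$. Conversely, if $[q(s_0)]\in K_v$, then Proposition 1(a) yields an infinite run. So deterrence is $\Pi^0_1$-hard, and it is in $\Pi^0_1$ by Lemma 2. Lemma 3 gives the gap in the value.

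(b) Use the negative version. Suppose that the machine has a recurrent run, and consider its honest strategy. If the follower enters a guard or a test, the play ends. Otherwise, by (3), the play survives each tick with probability $1/5$ times a factor at most $1$. So the play ends almost surely against every follower strategy, and Lemma 1(b) gives $[q(s_0)]\in K_v$.

Conversely, let $x_\sigma(v)\le[q(s_0)]$. Suppose that some $h\in R$ satisfies the hypothesis of Proposition 1(c). Let $U_n$ be the vector of expected utilities that the patient strategy collects within $n$ moves from $h$.

Every convex combination of leaves has all coordinates at most $-1$. Parts (b) and (c) of the proposition therefore give, for all $n$,
$$x(h)\le U_n-\tfrac57(1,1,1).$$
Letting $n\to\infty$ shows that the patient strategy earns more than the supremum $x(h)$, a contradiction.

Hence every history in $R$ extends, within $R$, through a further tick. This yields a recurrent run. Lemma 3 again gives the gap. ∎

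*Proof of Theorem 3.* Use the positive version. Call a leaf *main* if it is a leaf $[P_j]$ of a chain belonging to a transition. These are the leaves reachable under the patient strategy.

Add a fourth type. At main leaves she gets $1$ and the leader gets $1/2$. At all other leaves both get $0$. At a new root the follower has three moves:

- *enter* at $v$;
- *stay out*, which gives $[q(s_0)]$ to types 1–3, gives $0$ to type 4, and gives $1$ to the leader;
- *leave*, which gives $1$ to type 4 and $0$ to everybody else.

Type 4 never stays out in a best response. So she contributes at most $1/8$ to the leader's utility, and $\mathrm{val}\le7/8$.

Given a recurrent run, the leader plays its honest strategy. Types 1–3 stay out. Type 4 enters and plays patiently, reaching a main leaf almost surely. These are best responses, and the leader obtains $7/8$.

Conversely, take a profile of best responses worth more than $3/4$. Each of types 1–3 must stay out with positive probability, so $x_\sigma(v)\le[q(s_0)]$. Type 4 must enter with positive probability, so entering gives her $1$. Hence the patient strategy reaches a main leaf almost surely. By Proposition 1(c), every history in $R$ extends within $R$ through a further tick. So the machine has a recurrent run.

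It remains to prove membership in $\Sigma^1_1$. A profile is a sequence of real numbers. Its expected utilities are the suprema of their finite-horizon truncations. Type $\theta$ best responds exactly when her utility is at least the $\theta$-coordinate of $x^n_\sigma$ at the root for every $n$. Being a profile of best responses worth more than a given rational is therefore an arithmetical condition. The existence of such a profile is a $\Sigma^1_1$ statement. ∎

**Corollary 1.** *There are fixed games with nonnegative utilities and no chance nodes that have the following properties.*

*(a) The first has three types and an SSE worth $1$. No computable or finite-memory commitment obtains more than $2/3$.*

*(b) The second has four types and an SSE worth $7/8$. No hyperarithmetical commitment obtains more than $3/4$.*

*Proof.* We use two classical results of Kleene [14,19]. Some decidable binary tree has an infinite path but no computable one. Some decidable tree of finite sequences of natural numbers has an infinite path but no hyperarithmetical one.

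For each tree, take a machine that repeatedly guesses the next entry, verifies that the sequence lies in the tree, and ticks. It blocks if verification fails. For the binary tree, every infinite run computes a path. For the second tree, every recurrent run does.

Apply the construction of Theorem 2(a), with $k=3$, to the first machine, and that of Theorem 3 to the second. Let $\sigma$ exceed the stated bound. The proofs above obtain an infinite, respectively recurrent, run by repeatedly finding extensions in $R$. Membership in $R$ only requires finitely many probabilities to be positive, so $R$ is enumerable relative to $\sigma$. If $\sigma$ has finite memory, $R$ is decidable. In each case we obtain a path of the excluded kind. ∎

## 6 Algorithm for Threats against Two Types

With two types, a threat set cannot have a curved boundary.

**Theorem 4.** *Consider games with two types and nonnegative follower utilities, possibly with cycles and chance nodes. Let $M$ be the number of pure memoryless strategies of the leader. Each $K_v$ is the sum of $\mathbb R^2_+$ and the convex hull of at most $M$ points. The deterrence problem for these games is decidable in exponential space.*

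*Proof.* A *certificate* is a family of sets $C_v$, each the sum of $\mathbb R^2_+$ and a nonempty compact convex subset of $\mathbb R^2_+$, such that $C_v$ is contained in:

- $u(v)+\mathbb R^2_+$, at a leaf;
- the set of every child, at a follower node;
- the convex hull of the children's sets, at a leader node;
- the weighted Minkowski sum of the children's sets, at a chance node.

By (1) and Lemma 2, the family $(K_v)$ is a certificate. Conversely, the inclusions turn any point of any certificate into a system of nonnegative promises. By Lemma 1(a), $(K_v)$ is therefore the largest certificate.

For $\omega\in[0,1]$, put
$$f_v(\omega)=\min\{\omega p_1+(1-\omega)p_2:p\in K_v\}.$$
These functions are continuous, concave and nonnegative. In terms of such functions, the four inclusions say that $f_v$ is pointwise at least the leaf's affine function, each child's function, the minimum of the children's functions, or their weighted average, respectively.

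For a pure memoryless strategy $\rho$ of the leader, let
$$I_\rho=\{\omega:f_v(\omega)\ge f_{\rho(v)}(\omega)\text{ at every leader node }v\}.$$
These $M$ closed sets cover $[0,1]$.

We claim that every $f_v$ is affine between any two points $\omega_0<\omega_1$ of the same $I_\rho$. Replace every $f_v$ by its chord on $[\omega_0,\omega_1]$. By concavity, the line through this chord lies on or above $f_v$ outside $(\omega_0,\omega_1)$. In particular, it is nonnegative at $0$ and $1$. So the replacement amounts to adding one point of $\mathbb R^2_+$ to $K_v$ and taking the upward closed convex hull.

The new family is still a certificate. Nothing has changed outside the interval. Inside it, use the inequality $f_v\ge f_{\rho(v)}$ at leader nodes. All the required inequalities are then linear and hold at both endpoints, so they hold for the chords. Since $(K_v)$ is the largest certificate, the replacement changes nothing. This proves the claim.

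Thus $[0,1]$ is covered by $M$ intervals on which all the $f_v$ are affine. Each $f_v$ is a minimum of at most $M$ affine functions, which gives the description of $K_v$.

Consequently, $p\in K_v$ exactly when some certificate with $M$ generating points per node contains $p$ at $v$. Each inclusion can be checked on the generating points, with the convex coefficients as additional unknowns. This is an existential sentence over the reals of exponential size. Such sentences are decidable in space polynomial in their size [7]. ∎

## 7 Concluding remarks

Memory makes commitment against a known follower tractable in turn-based games without chance. Against three types, the promise that the leader must remember can encode an arbitrary computation. The value then cannot be approximated, and an equilibrium may exist without being computable.

Our lower bounds use exact best responses and tie-breaking for the leader, as in the definition of SSE. They do not address approximate best responses. For Nash equilibria of stopping games, a related relaxation restores decidability [11].

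Theorem 4 settles the decidability of threats against two types with nonnegative utilities, but it does not compute the equilibrium. Whether the value can be computed or approximated with two types remains open.
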